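# How Far Is the *DD*-Classifier from the Bayes Rule? Sharp Exponents for Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *DD*-classifier separates two classes using only the depths of an observation with respect to them. Its optimality theory rests on elliptical symmetry. We determine how much it can lose, in the worst case, when the classes are arbitrary log-concave distributions on $\mathbb R^d$, the dimension $d\ge2$ is fixed, and the Bayes risk $\Delta^*$ is small. For half-space and simplicial depth, some polynomial separator in the population *DD*-plot has risk at most $(\Delta^*)^\gamma$, up to constant and logarithmic factors depending on $d$. For half-space depth, $\gamma=1$ if $d=2$, $\gamma=8/9$ if $d=3$, and $\gamma=4/(d+1)$ if $d\ge4$. For simplicial depth, $\gamma=2/d$. If each class has independent components, the half-space exponent improves to an explicit number which exceeds $2/3$ in every dimension. None of these exponents can be increased, even with arbitrary measurable separators. For Mahalanobis and projection depth no such bound exists. A sample-splitting half-space classifier attains the population bound up to an explicit term in the sample size and the fraction of contaminated data.

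Key words: Bayes risk, classification, *DD*-plot, half-space depth, log-concave distribution, Macbeath region, robustness, simplicial depth.

## 1 Introduction

The *DD*-plot of Liu et al. (1999) represents a point $x$ by its depths $(D_F(x),D_G(x))$ with respect to two distributions. Li, Cuesta-Albertos and Liu (2012) turned it into a classifier by fitting a polynomial separator in this plot, which extends the maximum depth rule of Ghosh and Chaudhuri (2005). They showed that for unimodal elliptical classes the Bayes rule is a curve in the plot. They also expected the best curve to remain a reasonably good classifier for non-elliptical classes, and supported this with bivariate simulations. In those simulations half-space and simplicial depth came close to the Bayes rule, while Mahalanobis and projection depth did not.

Exact optimality cannot be expected in general, since depth contours and density contours usually differ (Dutta et al., 2011). Later work obtained consistency beyond the elliptical model by changing the method. It used depth-based neighbours (Paindaveine and Van Bever, 2015), localized depths (Dutta et al., 2016), or kernel estimates in place of depths (Pokotylo and Mosler, 2019). These results do not say how good the original *DD*-plot is. We know of no earlier bound on its risk in terms of the Bayes risk over a nonparametric family of asymmetric distributions.

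In this paper we find the sharp bounds of this kind for log-concave classes, for all four depths used by Li et al. (2012). The two classes may have unrelated shapes, scales and supports, and any prior probabilities. In the plane, half-space and simplicial depth always achieve the Bayes risk up to logarithmic factors. In every higher dimension both can lose a power of the Bayes risk, and simplicial depth has the worse exponent. For classes with independent components, the half-space exponent stays above $2/3$, while the simplicial exponent tends to zero. Mahalanobis and projection depth can fail to separate classes whose Bayes risk is zero.

Our tools come from convex geometry. The comparison of half-space depth with Macbeath regions, and bounds on the mass of low-depth points, are classical for uniform distributions (Bárány and Larman, 1988; see also Nagy et al., 2019). For log-concave measures, related estimates and cap coverings appear in Brazitikos et al. (2022), Brazitikos and Chasapis (2024), Giannopoulos and Tziotziou (2025), Giannopoulos and Pafis (2026) and Pafis (2026). We prove the versions that we need, and claim no novelty for the half-space parts of Proposition 1 and Lemma 2. Our use of exponential tilting as a change of variables follows Klartag (2006) and Bubeck and Eldan (2015). The main new steps are the separation lemma for two distributions (Lemma 3) and the matching constructions (Theorem 5).

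Section 2 fixes notation. Section 3 explains how the *DD*-plot loses information. Section 4 gives the main results, and Section 5 treats training samples. Section 6 contains concluding remarks. The proofs are in the Appendix.

## 2 Background Material on Data Depth and Log-Concavity

Throughout, $d\ge2$. We write $|A|$ for volume, $|A|_k$ for $k$-dimensional volume, $B$ for the unit ball, and $\|f\|$ for $\max f$. Constants $c,C>0$ depend only on $d$ unless stated otherwise, and may change from line to line.

**Definition 2.1.** The *half-space depth* $HD_F(x)$ is the infimum of $F(H)$ over closed half-spaces $H\ni x$ (Tukey, 1975). The *simplicial depth* $SD_F(x)$ is the probability that $x$ lies in the convex hull of $d+1$ independent observations from $F$ (Liu, 1990). The *Mahalanobis* and *projection depths* are respectively
$$[1+(x-\mu_F)'\Sigma_F^{-1}(x-\mu_F)]^{-1}\quad\text{and}\quad\Big[1+\sup_{|u|=1}\frac{|u'x-\mathrm{Med}(F_u)|}{\mathrm{MAD}(F_u)}\Big]^{-1},$$
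where $F_u$ is the projection of $F$ on $u$. All four are affine invariant.

**Definition 2.2.** $\mathcal L_d$ is the family of distributions on $\mathbb R^d$ with a log-concave density, which we take to be upper semicontinuous. Its subfamily $\mathcal I_d$ consists of the invertible affine images of products of univariate log-concave distributions.

Thus $\mathcal I_d$ is the log-concave independent component model. When $F,G\in\mathcal I_d$, their affine maps need not be related.

Let $F,G$ have densities $f_1,f_2$ and prior probabilities $\pi_1,\pi_2>0$. The Bayes risk is $\Delta^*=\int\min(\pi_1f_1,\pi_2f_2)$. A Borel set $A\subset\mathbb R^2$ defines a rule with risk
$$\Delta(A)=\pi_1F\{(D_F,D_G)\in A\}+\pi_2G\{(D_F,D_G)\notin A\}.$$
We consider three infima of $\Delta(A)$:

- $\Delta_{DD}$ is taken over all Borel sets.
- $\Delta_{\rm pol}$ is taken over the sets $\{d_2>r(d_1)\}$, where $r$ is a polynomial of any degree, nondecreasing on $[0,1]$, with $r(0)=0$.
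- $\Delta_{\rm lin}$ is taken over the sets $\{d_2>ad_1\}$ with $a>0$.

Clearly $\Delta^*\le\Delta_{DD}\le\Delta_{\rm pol}\le\Delta_{\rm lin}$.

## 3 *DD*-classifier for Non-elliptical Distributions

A point can have small depth because it lies in a tail, or because it lies near the edge of the support, where the density may be large. The *DD*-plot can confuse these two situations.

For example, write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $F$ have density proportional to $e^{-t}$ on $\{t\ge|y|^2\}$, and let $G$ be its image under $t\mapsto T-t$. The Bayes risk is about $e^{-T/2}$. A layer of thickness $\delta$ along the boundary of the support of $F$ has $F$-probability about $\delta$. In this layer, $HD_F$ is about $\delta^{(d+1)/2}$ and $HD_G$ is about $e^{-T}$. If these two numbers agree, the layer and its mirror image land in the same part of the plot. This suggests an error of about $\delta=(\Delta^*)^{4/(d+1)}$, which is much larger than $\Delta^*$ when $d\ge4$.

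To make this precise we need to know how depth depends on the density. Let $F\in\mathcal L_d$ have density $f$, and let $\Lambda$ be large. We call a convex body $K$ *$\Lambda$-adapted* to $F$ if
$$\{f\ge e^{-\Lambda}\|f\|\}\subset K\subset\{f\ge e^{-d\Lambda}\|f\|\}.$$
The set on the left is always adapted. For $F\in\mathcal I_d$ there is an adapted parallelepiped, obtained from the level intervals of the components. For $x\in K$ define
$$M_K(x)=(K-x)\cap(x-K),\qquad \tau_K(x)=\max\{\tau\ge0:x+\tau(K-K)\subset K\}.$$
The first is the Macbeath region of $x$, translated to the origin. Put
$$v(x)=|M_K(x)|\ \text{ for half-space depth},\qquad v(x)=|K|\,\tau_K(x)^d\ \text{ for simplicial depth}.$$
We write $a\lesssim b$ for $a\le C\Lambda^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$.

**Proposition 1** *Let $D$ be half-space or simplicial depth, let $\Lambda\ge\Lambda_0(d)$, and let $K$ be $\Lambda$-adapted to $F\in\mathcal L_d$. Then $\|f\||K|\lesssim1$, $D_F\le Ce^{-\Lambda/2}$ outside $K$, and*
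$$f(x)v(x)\lesssim D_F(x)\lesssim f(x)v(x)+e^{-\Lambda/6},\qquad x\in K.$$

Both depths are therefore the density multiplied by a volume. Half-space depth uses the largest symmetric body about $x$ that fits in $K$. Simplicial depth uses the largest such body *of a fixed shape*. This difference produces the different exponents.

## 4 Properties of *DD*-classifier

Put
$$\theta_d=\frac12\max\Big\{0,\ 1-\frac1{\lfloor (d+1)/2\rfloor}-\frac1{\lceil (d+1)/2\rceil}\Big\}.$$
Table 1 lists the three settings that we study.

| Depth | Family containing $F$ and $G$ | $\gamma$ | $s$ |
|---|---|---|---|
| Half-space | $\mathcal L_d$ | $1$ for $d=2$; $\ 8/9$ for $d=3$; $\ 4/(d+1)$ for $d\ge4$ | $(d+1)/2$ |
| Half-space | $\mathcal I_d$ | $1/(1+\theta_d)$ | $1$ |
| Simplicial | $\mathcal L_d$ or $\mathcal I_d$ | $2/d$ | $d$ |

Table 1: The sharp exponent $\gamma$ and an auxiliary exponent $s$.

In the second row, $\gamma$ equals $1,1,12/13,6/7$ for $d=2,3,4,5$, and decreases to $2/3$ as $d\to\infty$.

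Two lemmas lead to the upper bounds. The first bounds the probability of low depth.

**Lemma 2** *In each setting of Table 1, $F\{D_F\le t\}\le Ct^{1/s}\log^C(1/t)$ for $0<t\le1/2$.*

The second concerns a point $x$ from $F$ and a point $y$ from $G$ that appear in the wrong order in the plot. Given $\kappa\ge1$, consider the conditions
$$D_F(x)\le\kappa D_F(y)\quad\text{and}\quad D_G(y)\le\kappa D_G(x),\tag{4.1}$$
$$D_F(x)D_G(y)\le\kappa D_F(y)D_G(x).\tag{4.2}$$
The first obstructs separation by an increasing curve, and the second obstructs separation by a line.

**Lemma 3** *Consider a setting of Table 1. Let $0<m\le m_0$ and $\Lambda=18d\log(1/m)$, where $m_0$ and the implied constants depend only on $d$ and $\kappa$. There are Borel sets $\mathcal X\subset\{D_F\ge m^d\}$ and $\mathcal Y\subset\{D_G\ge m^d\}$ with*
$$\pi_1F(\mathcal X^c)+\pi_2G(\mathcal Y^c)\lesssim m$$
*and the following properties.*

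*(i) If some $(x,y)\in\mathcal X\times\mathcal Y$ satisfies (4.1), then $\Delta^*\gtrsim m^{1/\gamma}$.*

*(ii) If some $(x,y)\in\mathcal X\times\mathcal Y$ satisfies (4.2), then $\Delta^*\gtrsim m^{1+s/2}$.*

We can now state the main results.

**Theorem 4** *In each setting of Table 1, for all $F,G$ and all prior probabilities,*
$$\Delta_{\rm pol}\le C(\Delta^*)^{\gamma}\log^C(e/\Delta^*),\qquad \Delta_{\rm lin}\le C(\Delta^*)^{2/(s+2)}\log^C(e/\Delta^*).$$
*The right-hand sides are read as $0$ when $\Delta^*=0$.*

**Theorem 5** *In each setting of Table 1 there is a sequence of pairs $(F,G)$, with $\pi_1=\pi_2$, along which $0<\Delta^*\to0$ and*
$$\Delta_{DD}\ge(\Delta^*)^{\gamma+o(1)}.$$
*For simplicial depth the pairs can be taken in $\mathcal I_d$.*

**Theorem 6** *For Mahalanobis depth and for projection depth, in every dimension $d\ge2$, there are $F,G\in\mathcal I_d$ with $\Delta^*=0$ and $\Delta_{DD}>0$.*

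**Remark 7** By Theorems 4 and 5, increasing polynomials through the origin already have the best worst-case exponent among all rules based on the *DD*-plot. The bound for lines applies to polynomials of any fixed degree. Its exponents are $4/(d+5)$, $2/3$ and $2/(d+2)$, and their ratios to the optimal exponents tend to one as $d\to\infty$.

**Remark 8** Theorem 4 extends to densities that are within a constant factor of densities in the stated family, with $C$ depending also on that factor. Indeed, such a change alters both depths and all probabilities by bounded factors, and Lemma 3 allows any $\kappa$. With this extension the theorem covers all four non-elliptical simulation settings of Li et al. (2012). Those settings are bivariate, so $\gamma=1$ for both half-space and simplicial depth.

## 5 Implementation of *DD*-classifier

We now use half-space depth and training data. Take $2n$ independent observations from each class and split each sample into two halves. Up to $\varepsilon n$ points in each of the four halves may be replaced arbitrarily. We require only that the contaminated first halves be independent of the uncontaminated second halves, as is the case under Huber's contamination model. The priors are known.

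• **The plot.** Compute the empirical depths $\hat D_F,\hat D_G$ from the first halves. Their values are multiples of $1/n$. Put $\iota(0)=-1$ and $\iota(u)=\lfloor\log_2(nu)\rfloor$ for $u\ge1/n$.

• **The separators.** For each nondecreasing map $r$ from $\{-1,\dots,\lfloor\log_2n\rfloor\}$ to itself, consider the rule that assigns $x$ to $G$ exactly when $\iota(\hat D_G(x))>r(\iota(\hat D_F(x)))$. There are at most $16n^2$ such rules.

• **The fit.** Let $\hat C$ be a rule that minimizes the prior-weighted misclassification rate on the second halves. It requires no knowledge of $\varepsilon$, $\Delta^*$ or the family.

**Theorem 9** *In either half-space setting of Table 1, for $n\ge3$, with probability at least $1-1/n$, the risk of $\hat C$ given the training data is at most*
$$C(\log n)^C\big\{(\Delta^*)^\gamma+(\varepsilon+1/n)^{1/s}\big\}.$$

For classes with independent components the additional term is $\varepsilon+1/n$, up to logarithmic factors, in every dimension.

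## 6 Concluding Remarks

For log-concave classes with small overlap, the expectation of Li et al. (2012) holds in a precise form for half-space and simplicial depth. It fails in the worst case for Mahalanobis and projection depth. This agrees with the ranking in their non-elliptical simulations. The exponents also show a difference that does not appear in the plane: for $d\ge3$, half-space depth has a strictly better guarantee than simplicial depth.

The results have limits. We have not tracked how the constants and the powers of the logarithms depend on $d$. The bounds are informative only when $\Delta^*$ is small, and they do not assert Bayes consistency. We have not determined the exact exponent for a fixed polynomial degree, or treated heavy tails or empirical simplicial depth.

## 7 Appendix

**Preliminaries.** We use John's theorem and the following facts.

*(a) Envelopes.* Every log-concave density $h$ with mean zero and identity covariance satisfies
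$$c_0I_{\{|x|\le c_0\}}\le h(x)\le C_0e^{-c_0|x|},\tag{7.1}$$
with constants depending only on the dimension (Lovász and Vempala, 2007; Kim and Samworth, 2016).

*(b) Tails.* If the log-concave density $f$ has its mode at $0$, then $(f(x)\|f\|)^{1/2}\le f(x/2)$. Integration gives the known bound
$$F\{f\le\theta\|f\|\}\le2^d\theta^{1/2}.\tag{7.2}$$
The convex set $\{f>f(x)\}$ does not contain $x$. Also, a simplex containing $x$ has a vertex in every closed half-space containing $x$. Hence
$$SD_F(x)/(d+1)\le HD_F(x)\le F\{f\le f(x)\}\le2^d(f(x)/\|f\|)^{1/2}.\tag{7.3}$$

*(c) Tilting.* Let $h$ be a log-concave density and let $x$ be interior to its support. There is a unique $w=w(x)$ such that $h(z)e^{w'(z-x)}/Z(x)$ is a probability density in $z$ with mean $x$, where $Z(x)$ is the normalizing constant. Call its covariance matrix $\Sigma(x)$. The map $w$ is a diffeomorphism onto its image, with derivative $\Sigma^{-1}$. This is the mean value parametrization of a regular exponential family (Brown, 1986, Theorem 3.6). Regularity holds because each integrable tilt has exponential tails by (7.1).

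Put $E_x=c_0\Sigma(x)^{1/2}B$. Applying (7.1) to the tilted density gives, for all $e\in E_x$ and all $z$,
$$Z(x)\le Ch(x)|E_x|,\qquad h(x+e)h(x-e)\ge ch(x)^2,\qquad h(z)e^{w'(z-x)}\le Ch(x).\tag{7.4}$$

*(d) Contraction.* If $K$ is $\Lambda$-adapted, log-concavity gives
$$f\big((1-1/\Lambda)x+z/\Lambda\big)\ge e^{-d}f(x),\qquad x\in\mathbb R^d,\ z\in K.\tag{7.5}$$

*(e) Covering.* Let $\Phi$ be a Lipschitz map from a rectangle to $\mathbb R^2$, and let $\Omega$ be a square. Suppose that $\Phi_1$ is below the range of the first coordinate of $\Omega$ on one side of the rectangle, and above it on the opposite side. Suppose the same for $\Phi_2$ on the other two sides. By the Poincaré–Miranda theorem, the image of $\Phi$ contains $\Omega$. If the absolute Jacobian is at most $J$, the area formula then gives $|\Phi^{-1}(A)|\ge|A|/J$ for every Borel $A\subset\Omega$.

**Proof of Proposition 1** By affine invariance, assume that $F$ has mean zero and identity covariance. By (7.1), $c\le\|f\|\le C$ and $c_0B\subset K\subset C\Lambda B$. This gives the first assertion, and (7.3) gives the second.

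*Half-space depth.* By (7.5), $f\ge e^{-d}f(x)$ on $x+M_K(x)/\Lambda$. Every half-space containing $x$ contains at least half of this symmetric set, which proves the lower bound.

For the upper bound, (7.3) suffices if $f(x)<e^{-\Lambda/3}\|f\|$, and the depth vanishes on the boundary of the support. In the remaining case apply (7.4) with $h=f$. For $e\in E_x$,
$$f(x\pm e)\ge cf(x)^2/\|f\|\ge e^{-\Lambda}\|f\|,$$
so $E_x\subset M_K(x)$. Markov's inequality for the half-space $\{z:w'(z-x)\ge0\}$ gives
$$HD_F(x)\le Z(x)\le Cf(x)|M_K(x)|.$$
If $w=0$, then $Z(x)=1$ and the first inequality is trivial.

*Simplicial depth.* Let $\rho$ be the distance from $x$ to $K^c$, so that $v(x)\approx\rho^d$. Given $z_1,\dots,z_d\in c_0B$, consider the points
$$z_0=x-\sum_{i=1}^dt_i(z_i-x)\tag{7.6}$$
with $0\le t_i\le c\rho/\Lambda^2$. The simplex with vertices $z_0,\dots,z_d$ contains $x$. Also $|z_0-x|\le\rho/\Lambda$, so $f(z_0)\ge e^{-d}f(x)$ by (7.5). These points $z_0$ fill a volume
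$$(c\rho/\Lambda^2)^d\,|\det(z_1-x,\dots,z_d-x)|.$$
The determinant is affine in $x$. The integral of its absolute value over $(c_0B)^d$ is therefore a convex and even function of $x$, and is at least its value at $0$. This proves the lower bound.

For the upper bound, simplices with a vertex outside $K$ contribute at most $Ce^{-\Lambda/2}$, by (7.2). If a simplex contains $x$, one of its vertices has density at most $f(x)$, so $\prod_i f(z_i)\le Cf(x)$. It remains to bound the Lebesgue measure of the set of $(z_0,\dots,z_d)\in K^{d+1}$ whose hull contains $x$. This measure is zero if $\rho=0$, so let $\rho>0$.

At the cost of a factor $d+1$, assume that $z_0$ has the largest barycentric weight. Then (7.6) holds with $0\le t_i\le1$. Choose a unit vector $u$ such that $\eta(z):=u'(z-x)\ge-\rho$ on $K$. From $\eta(z_0)\ge-\rho$ we get $\sum_i t_i\eta(z_i)\le\rho$, and hence $t_i\eta(z_i)\le d\rho$ for each $i$. Given $z_1,\dots,z_d$, the possible $z_0$ thus fill a volume at most
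$$(C\Lambda)^d\prod_{i=1}^d\frac{d\rho}{\max\{d\rho,\eta(z_i)\}}.$$
The integral of this over $K^d$ is $\lesssim\rho^d\log^d(C\Lambda/\rho)\lesssim\rho^d+e^{-\Lambda}$. ∎

The next two lemmas show that a set of given volume contains a point at which $v$ is not too small.

**Lemma 10** *Let $K\subset\mathbb R^j$ be a convex body, $S$ an origin-symmetric convex body, and $X$ a nonempty Borel set with $X+S\subset K$. Then $\sup_{x\in X}|M_K(x)|^2\ge c_j|X||S|$.*

**Proof** Let $a=\sup_X|M_K|$, and apply (7.4) to the uniform density on $K$. For $x\in X$, the second inequality gives $E_x\subset M_K(x)$, so $\det\Sigma(x)\le Ca^2$. The third gives $w(x)'z\le C$ for all $z\in S$, so $w(X)$ lies in a constant multiple of the polar body $S^\circ$. Therefore
$$\frac{|X|}{Ca^2}\le\int_X\det\Sigma(x)^{-1}dx=|w(X)|\le C|S^\circ|\le\frac C{|S|}.\qquad∎$$

**Lemma 11** *Let $W\subset K$ be convex bodies with $B\subset W\subset d^2B$, and put $P=M_K(0)$. Let $X\subset W$ be a Borel set of volume $|W|/\nu>0$, and put $v_X=\sup_Xv$. For both versions of $v$,*
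$$\sup_Wv\le Cv(0),\qquad v_X\ge c\nu^{-d}v(0).\tag{7.7}$$
*Let $N$ be a subspace of dimension $k\le d-1$, with $|P\cap N|_0=1$ when $k=0$. For the half-space version,*
$$v_X\ge c\nu^{-(d+1)/2}|P|^{1/2},\qquad v_X\ge c\nu^{-(d+k+1)/2}|P\cap N|_k.\tag{7.8}$$
*If also $W$ is a polytope with at most $4d$ facets, then*
$$v_X\ge c(\log2\nu)^{-4d}\,\nu^{-(k+1)}|P\cap N|_k.\tag{7.9}$$

**Proof** In both versions $v^{1/d}$ is concave on $K$; for $|M_K|$ this follows from the Brunn–Minkowski inequality. If $y\in W$, then $-y/d^2\in W$, and the first part of (7.7) follows.

Put $\ell=1/(2d\nu)$ and $X'=X\cap(1-\ell)W$. Then $|X'|\ge|X|/2\ge c/\nu$. For $x\in X'$ we have $v(x)\ge\ell^dv(0)$ and $\ell P\subset M_K(x)$. This proves the rest of (7.7). Lemma 10 with $S=\ell P$ proves the first part of (7.8).

By Fubini's theorem, some translate of $N^\perp$ meets $X'$ in a set of $(d-k)$-dimensional volume at least $c/\nu$. Apply Lemma 10 within this translate, with $S=\ell(B\cap N^\perp)$. It gives $x\in X'$ with
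$$|M_K(x)\cap N^\perp|_{d-k}\ge c\nu^{-(d-k+1)/2}.$$
By convexity,
$$M_K(x)\supset\tfrac12\big\{(M_K(x)\cap N^\perp)+\ell(P\cap N)\big\},\tag{7.10}$$
and the second part of (7.8) follows.

Finally, let $W=\bigcap_i\{z:n_i'z\le1\}$ have at most $4d$ facets. On $X'$, each function $1-n_i'z$ takes values in $[\ell,1+d^2]$. Split $X'$ into at most $(C\log2\nu)^{4d}$ classes, on each of which all these functions vary by a factor of at most $2$. If $x,x'$ are in the same class, then $2x-x'\in W$, so $x'-x\in M_K(x)$. Fubini's theorem, applied to the largest class, gives $x\in X'$ with
$$|M_K(x)\cap N^\perp|_{d-k}\ge c(\log2\nu)^{-4d}/\nu.$$
Now (7.10) proves (7.9). ∎

**Proof of Lemma 2** We may assume that $t$ is small. Let $K$ be adapted with $\Lambda=2\log(1/t)$, and let it be a parallelepiped if the family is $\mathcal I_d$. By (7.2), $F(K^c)\le2^dt$. Choose affine coordinates in which $B\subset K\subset dB$.

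Split $K\cap\{D_F\le t\}$ into at most $C\Lambda$ sets, on each of which $f$ varies by a factor of at most $2$. Let $X$ be one of these, with $\mu:=F(X)\ge t$ and $|X|=|K|/\nu$. On $X$ we have $f\approx\mu\nu$. Since $\|f\|\lesssim1$, it follows that $\nu\lesssim1/\mu$. Lemma 11, with $W=K$ and $k=0$, gives $v_X\gtrsim\nu^{-s}$. By Proposition 1,
$$t\gtrsim\mu\nu^{1-s}\gtrsim\mu^s.$$
Summing over the sets proves the lemma. ∎

**Proof of Lemma 3** Put $f=\pi_1f_1$ and $g=\pi_2f_2$. Let $K_F,K_G$ be $\Lambda$-adapted to $F,G$, and let them be parallelepipeds if the family is $\mathcal I_d$. Write $v_F,v_G$ for the corresponding volumes, and put $W=K_F\cap K_G$.

*Step 1: the sets.* Split $W\cap\{D_F\ge m^d\}$ into at most $C\Lambda^2$ cells, on each of which both $f$ and $D_F$ vary by a factor of at most $2$. Let $\mathcal X$ be $\{D_F\ge m^d\}$ with the cells of $f$-integral less than $m$ removed. Define $\mathcal Y$ in the same way from $g$ and $D_G$. Since $s\le d$, Lemma 2 gives $\pi_1F(\mathcal X^c)+\pi_2G(\mathcal Y^c)\lesssim m$.

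Suppose that $(x,y)\in\mathcal X\times\mathcal Y$ satisfies (4.1) or (4.2). Then all four depths of $x$ and $y$ are at least $m^{2d}/\kappa$, whereas $e^{-\Lambda/6}=m^{3d}$. For small $m$, Proposition 1 shows that $x,y\in W$, and that $D_F\approx f_1v_F$ and $D_G\approx f_2v_G$ at both points.

Let $X\ni x$ and $Y\ni y$ be their cells. These have $\int_Xf\ge m$ and $\int_Yg\ge m$, so $W$ has positive volume. Also $D_F\approx f_1v_F$ throughout $X$, so $v_F(x)\gtrsim\sup_Xv_F$. Likewise $v_G(y)\gtrsim\sup_Yv_G$. Define
$$\nu=\frac{|W|}{|X|},\quad U=\frac{f(x)}{f(y)},\quad V=\frac{v_F(y)}{v_F(x)};\qquad \nu'=\frac{|W|}{|Y|},\quad U'=\frac{g(y)}{g(x)},\quad V'=\frac{v_G(x)}{v_G(y)}.$$
Condition (4.1) gives $U\lesssim V$ and $U'\lesssim V'$. Condition (4.2) gives $UU'\lesssim VV'$.

*Step 2: lower bounds on the Bayes risk.* For any $z$, integrate $\min(f,g)$ over $(1-1/\Lambda)z+W/\Lambda$. By (7.5),
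$$\Delta^*\gtrsim|W|\min\{f(z),g(z)\}.\tag{7.11}$$
We have $f(x)|W|\ge m\nu/2$ and $g(y)|W|\ge m\nu'/2$. Taking $z=(1-\lambda)x+\lambda y$ and using log-concavity, we obtain
$$\Delta^*\gtrsim m\min\{\nu U^{-\lambda},\ \nu'U'^{-(1-\lambda)}\},\qquad0\le\lambda\le1.\tag{7.12}$$

*Step 3: coordinates.* Put the origin at the centre of the John ellipsoid of $W$, so that $W\subset d(W\cap-W)$. Let $P=K_F\cap-K_F$ and $Q=K_G\cap-K_G$. Then $P\cap Q=W\cap-W$.

Choose linear coordinates in which the John ellipsoids of $P$ and $Q$ are both aligned with the axes, with semi-axes $a_i$ and $b_i$. Rescale the axes so that $\min(a_i,b_i)=1$. Then $B\subset P\cap Q\subset\sqrt d\,[-1,1]^d$, and hence $B\subset W\subset d^2B$. Lemma 11 now applies to both $K_F$ and $K_G$.

Since $f(x)|P|\le\|f_1\||K_F|\lesssim1$, we have
$$m\nu|P|\lesssim1,\quad\text{and in particular}\quad1\le\nu\lesssim1/m.\tag{7.13}$$
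Lemma 11, with $k=0$ in (7.9), and (7.13) give
$$\begin{aligned}V&\lesssim\nu^d&&\text{for both depths},\\ V&\lesssim|P|^{1/2}\nu^{(d+1)/2}\lesssim\nu^{d/2}m^{-1/2}&&\text{for half-space depth},\\ V&\lesssim|P|\nu\lesssim1/m&&\text{for half-space depth on }\mathcal I_d.\end{aligned}\tag{7.14}$$
The same bounds hold for $\nu'$ and $V'$. In each setting, therefore, $V,V'\lesssim m^{-s}$.

*Step 4: proof of (ii).* If $U\le1$ or $U'\le1$, then (7.12) with $\lambda=1$ or $\lambda=0$ gives $\Delta^*\gtrsim m$. Otherwise take $\lambda=\log U'/\log(UU')$. Then
$$U^{-\lambda}=U'^{-(1-\lambda)}\ge(UU')^{-1/4}\gtrsim m^{s/2},$$
which proves (ii).

*Step 5: proof of (i), first cases.* Take $\lambda=1/2$ in (7.12). The first bound in (7.14) gives
$$\nu U^{-1/2}\gtrsim\nu^{1-d/2}\gtrsim m^{d/2-1},$$
and likewise for $\nu',U'$. Thus $\Delta^*\gtrsim m^{d/2}$. This settles simplicial depth, and also half-space depth when $d=2$.

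For half-space depth and $d\ge4$, the second bound gives
$$\nu U^{-1/2}\gtrsim\nu^{1-d/4}m^{1/4}\gtrsim m^{(d-3)/4},$$
and likewise for $\nu',U'$. Thus $\Delta^*\gtrsim m^{(d+1)/4}$. It remains to treat half-space depth on $\mathcal L_3$ and on $\mathcal I_d$.

*Step 6: counting long directions.* Let $I=\{i:a_i>\Lambda^2\}$ and $I'=\{i:b_i>\Lambda^2\}$. These sets are disjoint. Call their sizes $k$ and $k'$.

Suppose first that $k+k'=d$. Write $z_I$ for the coordinate projection of $z$ on $I$. The point $(\Lambda-1)(y-x)_I$ has norm at most $2d^2\Lambda\le\Lambda^2$, so it belongs to $P\subset K_F$. Similarly $(\Lambda-1)(x-y)_{I'}\in K_G$. Applying (7.5) to each class shows that the single point
$$z=(1-1/\Lambda)(y_I+x_{I'})$$
satisfies both $f(z)\ge e^{-d}f(x)$ and $g(z)\ge e^{-d}g(y)$. Then (7.11) gives $\Delta^*\gtrsim m$, which is enough.

We may therefore assume that $k+k'\le d-1$. If $N$ is the span of the axes in $I$, then $|P\cap N|_k\gtrsim|P|$. Hence (7.8) and (7.9) give
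$$V\lesssim\nu^{(d+k+1)/2}\ \text{ on }\mathcal L_d,\qquad V\lesssim\nu^{k+1}\ \text{ on }\mathcal I_d.\tag{7.15}$$
The same bounds hold with primes.

*Step 7: the family $\mathcal L_3$.* Suppose that $k,k'\le1$. Then $U\lesssim\nu^{5/2}$ and $U\lesssim\nu^{3/2}m^{-1/2}$. Their geometric mean gives $U\lesssim\nu^2m^{-1/4}$, and the same holds with primes. With $\lambda=1/2$, (7.12) yields $\Delta^*\gtrsim m^{9/8}$.

Otherwise we may assume by symmetry that $k=2$ and $k'=0$. Then $U'\lesssim\nu'^2$, and the first two bounds in (7.14) give $U\lesssim\nu^{9/4}m^{-1/4}$. With $\lambda=4/9$, both terms in the minimum in (7.12) are $\gtrsim m^{1/9}$. So $\Delta^*\gtrsim m^{10/9}\ge m^{9/8}$.

*Step 8: the family $\mathcal I_d$.* Choose integers $p\ge k+1$ and $q\ge k'+1$ with $p+q=d+1$. By (7.14) and (7.15),
$$U\lesssim\min(\nu^p,1/m),\qquad U'\lesssim\min(\nu'^q,1/m).$$
Put $\theta=(1-1/p-1/q)/2$, so that $\theta\le\theta_d$. If $\theta<0$, take $\lambda=1/p$. Then $1-\lambda\le1/q$, and (7.12) gives $\Delta^*\gtrsim m$. If $\theta\ge0$, take $\lambda=1/p+\theta$, so that $1-\lambda=1/q+\theta$. Both terms in the minimum are then $\gtrsim m^\theta$. In either case $\Delta^*\gtrsim m^{1+\theta_d}$. ∎

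**Proof of Theorem 4** We may assume that $\Delta^*$ is small. If $\Delta^*>0$, take $m=(\Delta^*)^\gamma\log^{C_1}(1/\Delta^*)$ with $C_1=C_1(d)$ large. If $\Delta^*=0$, take $m$ arbitrarily small. By Lemma 3 with $\kappa=2$, no pair in $\mathcal X\times\mathcal Y$ satisfies (4.1).

Put $b=m^d$ and $\chi(u)=\min\{1,\max(0,2u-1)\}$, and define
$$r_0(t)=\sup_{x\in\mathcal X}D_G(x)\,\chi\big(t/D_F(x)\big),$$
with $\sup\emptyset=0$. This function is nondecreasing and Lipschitz, and $r_0(0)=0$. For $x\in\mathcal X$ we have $r_0(D_F(x))\ge D_G(x)$. For $y\in\mathcal Y$, every $x\in\mathcal X$ has either $D_F(x)>2D_F(y)$ or $D_G(x)<D_G(y)/2$. Hence $r_0(D_F(y))\le D_G(y)/2$.

It follows that the curve $r_0(t)+bt/4$ separates the images of $\mathcal X$ and $\mathcal Y$ in the plot, with vertical margin at least $b^2/4$. Its Bernstein polynomials are nondecreasing, vanish at $0$ and converge uniformly on $[0,1]$. One of them therefore separates the two images too. Thus $\Delta_{\rm pol}\lesssim m$.

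For lines, replace $\gamma$ by $2/(s+2)$ in the choice of $m$. Then no pair satisfies (4.2). Let $a_0=\sup_{\mathcal X}D_G/D_F$, which is finite. On $\mathcal Y$ the ratio $D_G/D_F$ is at least $\max(2a_0,b)$. The line of slope $\max(a_0,b/2)$ therefore separates the two images. ∎

**Proof of Theorem 5** When $\gamma=1$, two standard normal distributions drifting apart suffice, since $\Delta_{DD}\ge\Delta^*$. We treat the other cases with one construction.

*Step 1: the distributions.* Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and let $T\to\infty$. For a set $I$ of $k$ coordinates of $y$, put
$$\varphi(y)=\delta\max\Big\{\max_{i\in I}y_i,\ -\sum_{i\in I}y_i\Big\}+\varphi_0(y),$$
where the first term is absent if $k=0$. The function $\varphi_0$ is of one of two types:

- *Quadratic:* $\varphi_0=\sum_{i\notin I}y_i^2$.
- *Linear:* $\varphi_0=\sum_{i\notin I}y_i$ if all these coordinates are nonnegative, and $\varphi_0=+\infty$ otherwise.

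Define $\psi$ in the same way and of the same type, from $\delta'$ and a set $I'$ of size $k'$ disjoint from $I$. Let
$$f_1=c_1\delta^ke^{-t}I_{\{t\ge\varphi(y)\}},\qquad f_2=c_2\delta'^{k'}e^{-(T-t)}I_{\{T-t\ge\psi(y)\}}.$$
The normalizing constants $c_1,c_2$ do not depend on $\delta,\delta'$ or $T$. Both densities are log-concave. In the linear type, the support of $f_1$ is cut out by $d$ independent linear forms, of which $t$ is a positive combination. These forms are independent exponential variables under $F$, so $F\in\mathcal I_d$. Likewise $G\in\mathcal I_d$.

Set $\delta=e^{-T/p}$ and $\delta'=e^{-T/q}$, with the parameters in Table 2.

| Setting | Type | $k,\ k'$ | $p,\ q$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|---|
| $HD$, $\mathcal L_d$, $d\ge4$ | quadratic | $0,\ 0$ | both $(d+1)/2$ | $1/2$ | $2/(d+1)$ |
| $HD$, $\mathcal L_3$ | quadratic | $1,\ 1$ | both $5/2$ | $9/10$ | $4/5$ |
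| $HD$, $\mathcal I_d$, $d\ge4$ | linear | $p-1,\ q-1$ | $\lfloor\frac{d+1}2\rfloor,\ \lceil\frac{d+1}2\rceil$ | $1+\theta_d$ | $1$ |
| $SD$, $\mathcal I_d$ | linear | $0,\ 0$ | both $d$ | $1/2$ | $1/d$ |

Table 2: Parameters of the extremal pairs.

We shall show that
$$0<\Delta^*\le T^C(\delta^k\delta'^{k'}e^{-T})^{1/2}=T^Ce^{-\alpha T},\tag{7.16}$$
$$\Delta_{DD}\ge e^{-o(T)}\min(\delta^{k+1},\delta'^{k'+1})=e^{-\beta T-o(T)}.\tag{7.17}$$
Since $\beta/\alpha=\gamma$ in each row, this proves the theorem.

As $I\cap I'=\emptyset$, the common support has volume at most $T^C$. Its volume is positive, and on it $f_1f_2=c_1c_2\delta^k\delta'^{k'}e^{-T}$. The inequality $\min(f_1,f_2)\le(f_1f_2)^{1/2}$ gives (7.16).

*Step 2: depths near the boundary of the support of $F$.* Take $\Lambda=12T$ and the adapted bodies
$$K_F=\{\varphi(y)\le t\le\Lambda\},\qquad K_G=\{\psi(y)\le T-t\le\Lambda\}.$$
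Fix a coordinate $i_0\notin I$; one exists in each row of Table 2. Put $\sigma=t-\varphi(y)$, and consider the region
$$\delta e^{-T^{2/3}}\le\sigma\le\delta e^{T^{2/3}},\qquad1\le y_{i_0}\le T^{1/4},\qquad1\le y_i\le2\quad(i\ne i_0).\tag{7.18}$$
For large $T$, every point $x$ of this region has $\sigma\le1$ and $0\le t\le\sqrt T+C$.

The body $K_G$ contains the box centred at $x$ with half-sides $1/\delta'$ in the coordinates of $I'$ and $1/2$ in the others. Also $|K_G|\lesssim\delta'^{-k'}$, and $K_G$ has diameter at most $CT$ in the simplicial case. Thus $v_G(x)\approx\delta'^{-k'}$, and Proposition 1 gives
$$D_G(x)\approx e^{-T+t}.\tag{7.19}$$
We claim that
$$D_F(x)\lesssim e^{-T}\sigma/\delta\ \text{ if }\sigma\le\delta,\qquad D_F(x)\gtrsim e^{-T-t}\sigma/\delta\ \text{ if }\sigma\ge\delta.\tag{7.20}$$
The additive term $e^{-2T}$ in Proposition 1 is negligible throughout (7.18).

For simplicial depth, the distance from $x$ to $K_F^c$ is of order $\sigma$. So $v_F(x)\approx\sigma^d=e^{-T}(\sigma/\delta)^d$, and (7.20) follows.

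For half-space depth, let $j$ be the number of quadratic coordinates of $\varphi$. Table 2 shows that $p=k+1+j/2$. If $(h_0,h)\in M_{K_F}(x)$, then
$$\varphi(y+h)+\varphi(y-h)-2\varphi(y)\le2\sigma,$$
and for given $h$ the admissible $h_0$ lie in an interval of length at most $2\sigma$. When $\sigma\le\delta$, the displayed inequality forces $|h_i|\le\sqrt\delta$ in the quadratic coordinates, $|h_i|\le T$ in the linear coordinates, and $|h_i|\le C$ for $i\in I$. Hence $v_F(x)\lesssim\sigma\delta^{j/2}$.

When $\sigma\ge\delta$, the set $M_{K_F}(x)$ contains every $(h_0,h)$ with $|h_i|\le c\sqrt\delta$ in the quadratic coordinates, $|h_i|\le c$ in the others, and $|h_0-\nabla\varphi_0(y)'h|\le c\sigma$. Hence $v_F(x)\ge c\sigma\delta^{j/2}$. Multiplying these bounds by $f_1(x)=c_1\delta^ke^{-t}$ proves (7.20).

*Step 3: a gradient bound.* Let $z\in K_F$ and $0<\lambda<1$. Let $F_\lambda$ be the image of $F$ under $u\mapsto u_\lambda=z+\lambda(u-z)$. By log-concavity,
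$$f_1(u)\le f_1(u_\lambda)\big(\|f_1\|/f_1(z)\big)^{1-\lambda}\le e^{(1-\lambda)\Lambda}f_1(u_\lambda).$$
So $F_\lambda\le\lambda^{-d}e^{(1-\lambda)\Lambda}F$ as measures. For either depth this implies
$$D_F(x)=D_{F_\lambda}(x_\lambda)\le\big(\lambda^{-d}e^{(1-\lambda)\Lambda}\big)^{d+1}D_F(x_\lambda).$$
Let $z$ range over a ball about $x$ contained in $K_F$, and let $\lambda$ be close to $1$. It follows that $\log D_F$ is locally Lipschitz in the interior of $K_F$, with local constant at most $C\Lambda/\operatorname{dist}(x,K_F^c)$. The same holds for $G$. On (7.18), these local constants are $\lesssim1/\sigma$ for $F$ and $\lesssim1$ for $G$.

*Step 4: overlap in the plot.* Put
$$\Phi=(T+\log D_F,\ T+\log D_G),\qquad\Omega=[T^{1/4}/2,\ T^{1/4}/2+1]^2.$$
Fix the coordinates $y_i$ with $i\ne i_0$, and view $\Phi$ as a function on the rectangle of $(\sigma,y_{i_0})$ in (7.18).

By (7.20), $\Phi_1$ is negative at the smallest $\sigma$ and at least $T^{2/3}/2$ at the largest. By (7.19), $\Phi_2\le C\log T$ when $y_{i_0}=1$, and $\Phi_2\ge T^{1/4}-C\log T$ when $y_{i_0}=T^{1/4}$. The change of variables from $(\sigma,y_{i_0})$ to $(t,y_{i_0})$ preserves area. By Step 3, the absolute Jacobian of $\Phi$ is therefore at most $e^{o(T)}/\delta$.

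Apply fact (e), integrate over the other coordinates, and use $f_1\ge e^{-o(T)}\delta^k$ on (7.18). This gives
$$F\{\Phi\in A\}\ge e^{-o(T)}\delta^{k+1}|A|\qquad\text{for all Borel }A\subset\Omega.$$
The square $\Omega$ is symmetric in its two coordinates. Exchanging the classes thus gives
$$G\{\Phi\in A\}\ge e^{-o(T)}\delta'^{k'+1}|A|.$$
Any rule assigns at least half of the area of $\Omega$ to one of the classes. This proves (7.17). ∎

**Proof of Theorem 6** Let $a=(2,2,0,\dots,0)$. Let $F$ be $N(0,I_d)$ conditioned on $x_1\le T$, and let $G$ be $N(Ta,I_d)$ conditioned on $x_1\ge T$. Both belong to $\mathcal I_d$, and $\Delta^*=0$.

Put $O=(1/D-1)^{1/2}$ for Mahalanobis depth. For projection depth put $O=z_{3/4}(1/D-1)$, where $z_{3/4}$ is the upper standard normal quartile. Each $O$ is a Lipschitz function of $x$ and a one-to-one function of the depth.

As $T\to\infty$, both $F$ and the translate of $G$ by $-Ta$ converge to $N(0,I_d)$, in total variation and in their first two moments. The medians and MADs of their projections therefore converge uniformly over directions. Hence
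$$\Psi_T(x):=\big(O_F(Tx),O_G(Tx)\big)/T\longrightarrow(|x|,|x-a|)$$
uniformly on bounded sets.

Fix $(x_3,\dots,x_d)$ of norm at most $1/2$, and let $(x_1,x_2)$ range over $(0,2)+[-1/2,1/2]^2$. We have $|x|\ge2.5$ on the top side of this square and $|x|<1.7$ on the bottom side. The same bounds hold for $|x-a|$ on the left and right sides. For large fixed $T$, fact (e) applies to $\Psi_T$ with $\Omega=[1.8,2.2]^2$.

This region lies in $\{x_1<1\}$, and $f_1(Tx)$ is bounded below on it. So the law of $(O_F,O_G)/T$ under $F$ dominates a positive multiple of Lebesgue measure on $\Omega$. The square centred at $(2,0)$ lies in $\{x_1>1\}$ and gives the same conclusion under $G$. Thus $\Delta_{DD}>0$. ∎

**Proof of Theorem 9** Put $\eta=\varepsilon+C(\log n)/n$ with $C$ large. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. With probability at least $1-1/(2n)$, for both classes, every half-space of probability $u$ has contaminated first-half frequency between $u/2-\eta$ and $2u+\eta$. On this event,
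$$D_F/2-\eta\le\hat D_F\le2D_F+\eta\quad\text{everywhere},\tag{7.21}$$
and the same holds for $G$.

Take $m=(\Delta^*)^\gamma\log^{C_1}n+1/n$ with $C_1$ large. The theorem is trivial unless $m$ and $\eta$ are small. Since $\log(1/m)\le\log n$, Lemma 3 with $\kappa=16$ gives sets $\mathcal X,\mathcal Y$ with no pair satisfying (4.1). Remove from $\mathcal X$ the points with $D_F<12\eta$, and from $\mathcal Y$ those with $D_G<12\eta$. By Lemma 2, we then have
$$\pi_1F(\mathcal X^c)+\pi_2G(\mathcal Y^c)\le R:=C(\log n)^C(m+\eta^{1/s}).$$

Define
$$r(i)=\max\{\iota(\hat D_G(x)):x\in\mathcal X,\ \iota(\hat D_F(x))\le i\},$$
with $\max\emptyset=-1$. The corresponding rule assigns all of $\mathcal X$ to $F$.

Suppose that it assigns some $y\in\mathcal Y$ to $F$. By (7.21), $\hat D_G(y)>0$. Hence there is $x\in\mathcal X$ with $\hat D_F(x)\le2\hat D_F(y)$ and $\hat D_G(y)\le2\hat D_G(x)$. Then (7.21) gives
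$$D_F(x)/4\le D_F(x)/2-3\eta\le4D_F(y).$$
In the same way $D_G(y)\le16D_G(x)$. This is (4.1), a contradiction. So one of the candidate rules has risk at most $R$.

Now condition on the contaminated first halves. There are at most $16n^2$ candidates, and they are independent of the uncontaminated second halves. Apply Chernoff's inequality and a union bound. With probability at least $1-1/(2n)$, every candidate of risk $u$ has contaminated empirical risk between $u/2-\eta$ and $2u+\eta$. The empirical minimizer therefore has risk at most $4R+4\eta$. ∎
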